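# Batch finite-difference schemes for nondifferentiable quasiconvex optimization: upper and lower bounds on the number of iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz quasiconvex function is to be minimized over a convex compact subset of $\mathbb R^n$ from noisy values, requested in batches of polynomial size. We ask how many batches are needed to reach relative accuracy $\varepsilon$ when the upper and lower bounds on the gradient norm have ratio $\kappa$. Computation between batches is not counted.

For $\kappa\ge2$ and maxima of polynomially many smooth quasiconvex functions on $\mathbb R^n$, each depending on a bounded number of unknown linear forms, the answer is
$$\min\{\varepsilon^{-2},\ (\kappa/\varepsilon)^{2/3},\ \sqrt{\kappa n},\ n\}$$
up to logarithmic factors. The lower bound holds for randomized methods, even with exact values and full knowledge of the active components. Without smoothness or structure, $\widetilde O((\kappa n)^{2/3})$ batches suffice, provided the assumptions hold within one diameter of the feasible set. In this bound the accuracy enters only through logarithms.

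**Keywords:** quasiconvex function, finite-difference scheme, batch, parallel complexity, Steiner point, convergence rate

**Mathematics Subject Classification:** 90C56, 90C26, 90C60.

## Introduction. The number of iterations of a batch scheme

The normalized gradient method minimizes a Lipschitz quasiconvex function with error $O(1/\sqrt T)$ after $T$ steps [1, 2]. When gradients are unavailable, they can be replaced by finite differences [3] or by comparisons [4]. Khachatryan [5] considered $f=\max_i f_i$, where the $f_i$ are quasiconvex and have Lipschitz, nonvanishing gradients. He obtained the rate $O(1/\sqrt T)$ from noisy values of the active component, using a batch of $k$ finite differences at iteration $k$. Functional constraints are treated in [6].

The evaluations in a batch can be made simultaneously. It is therefore natural to ask whether batches can only remove noise, or whether they can also reduce the number of iterations.

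For Lipschitz convex functions this question goes back to Nemirovski [7]. Polynomial batches do not improve the rate $1/\sqrt T$ during roughly the first $\sqrt n$ iterations, while smoothing and acceleration give a method with $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ iterations [8, 9]. The exponent $2/3$ also occurs for maxima of convex functions whose components can be queried separately [10]. Recent work treats other norms [11] and weakly convex functions [12]. For nonsmooth quasiconvex functions we know of no published bound better than the sequential ones, $\varepsilon^{-2}$ and $n\log(1/\varepsilon)$.

We use the following notation:

- $(x,y)$ is the scalar product, and $B_\delta(x)$ is the closed ball;
- $f'$ is the gradient, $\Pi_M$ is the projection onto $M$, and $t_+=\max\{t,0\}$;
- $\|S\|$ and $\|S\|_F$ are the operator and Frobenius norms;
- $Z$ and $W$ are independent standard Gaussian vectors in $\mathbb R^n$.

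The problem is
$$f(x)\to\min,\qquad x\in M, \tag{0.1}$$
where $M$ is a known convex compact set of diameter $D$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. For some $\mu\in(0,\infty]$ we assume:

- i) $f$ is quasiconvex and $L$-Lipschitz on $M+B_{D\max\{1,\mu\}}(0)$;
- ii) $\|f'(x)\|\ge L/\kappa$ almost everywhere on $M+B_{\mu D}(0)$;
- iii) a query at $x\in M+B_{\mu D}(0)$ returns $f(x)$ plus fresh independent noise with mean zero and variance at most $\sigma^2$.

Some results also use the following structure:

- iv) on the set in i), $f=\max_{1\le i\le r}f_i$, where each $f_i$ is quasiconvex, has an $L_2$-Lipschitz gradient, and depends on at most $d$ linear forms of $x$.

Monotone functions of affine forms have $d=1$, and linear-fractional functions have $d=2$. The numerical parameters are known to the method. The linear forms and the active index are not. We put $\nu=d+\ln r$ if iv) is assumed, and $\nu=n$ otherwise.

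**Definition 0.1.** A *batch scheme* makes its queries in successive batches. The points of a batch depend only on earlier answers and on internal randomness. The output $\hat x\in M$ is counted as a last batch of one point. The scheme *has accuracy* $\varepsilon\in(0,1]$ if $f(\hat x)-f^*\le\varepsilon LD$ with probability at least $1-\delta$, where $\delta\le1/2$. It is *polynomial* if each batch has $N^{O(1)}$ points, where
$$N=n+\kappa+\nu+\frac1\varepsilon+\frac1\mu+\frac1\delta+\frac{\sigma}{LD}+\frac{L_2D}{L}.$$
The last term is omitted if iv) is not assumed. The symbol $\widetilde O$ hides a fixed power of $\ln N$.

Under i)–iii) we construct polynomial schemes of accuracy $\varepsilon$ that use, respectively,
$$\widetilde O\Big(\kappa^{2/3}\Big(\frac{\sqrt\nu}{\varepsilon}+\frac{\sqrt n}{\mu}\Big)^{2/3}\Big),\qquad
\widetilde O\Big(\kappa^{2/3}\Big(n+\frac{\sqrt n}{\mu}\Big)^{2/3}\Big),\qquad
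\widetilde O\Big(\sqrt{\kappa n\,(\sqrt\nu+1/\mu)}\Big)$$
batches (Theorems 3.1, 3.2 and 4.1). Theorem 5.1 is a lower bound. For $\kappa\ge2$, $\mu=\infty$, bounded $d$ and polynomial $r$, these results determine the optimal number of batches up to logarithmic factors (Corollary 5.1):
$$\min\{\varepsilon^{-2},\ (\kappa/\varepsilon)^{2/3},\ \sqrt{\kappa n},\ n\}. \tag{0.2}$$

Thus, for this class and $\kappa\le n$, the optimal error is about $T^{-1/2}$ while $T\le\kappa$. It is about $\kappa T^{-3/2}$ from there until $T\approx\sqrt{\kappa n}$, when every inverse polynomial accuracy becomes attainable. For $\kappa\ge n$, polynomial batches save at most logarithmic factors over sequential gradient methods.

For the class without iv), our high-accuracy bounds leave a gap between $\sqrt{\kappa n}$ and $(\kappa n)^{2/3}$. We do not optimize the batch sizes or bound the arithmetic cost.

Several ingredients come from earlier work:

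- Reweighting one Gaussian sample to evaluate nearby Gaussian averages, and the use of a "wall" in lower bounds, are from [9].
- Searching towards an auxiliary point is used in [13, 14].
- Cuts from Gaussian averages appear in [15], and covariance updates along the averaged Hessian appear in [16].
- The movement of the Steiner point of nested convex sets is bounded by the loss of mean width in [17].

The main new step extends the last bound to a metric that changes with the sampling distribution. Under iv), the change of metric is paid for by the decrease of a log-determinant.

## 1 Auxiliary facts on quasiconvex functions and Gaussian vectors

In Sections 1–4 we rescale so that $L=D=1$. We also assume $\mu\le\sqrt n$, since decreasing $\mu$ to this value preserves the assumptions and the order of all bounds.

Put $\zeta=N^{-c_0}$ and $\Lambda=c_1\ln N$, where first $c_0$ and then $c_1$ are chosen as sufficiently large absolute constants. Increasing $N$ by a constant, we have $\Lambda\le N$. The letter $c$ denotes absolute constants independent of $c_0,c_1$. The symbol $\mathfrak e$ denotes any number, vector or matrix of norm at most $N^c\sqrt\zeta$.

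By averaging repeated queries and using Chebyshev's inequality, one polynomial batch gives the values of $f$ at polynomially many points, with any inverse polynomial error and failure probability.

One initial batch locates $f^*$ in an interval of length $2$. We cover a neighborhood of this interval by a grid of step $\varepsilon/4$, and make one run for each grid value $\ell$. All runs proceed in parallel, for a prescribed maximal number of iterations. A final batch compares their outputs with error at most $\varepsilon/8$. It therefore suffices to find $x\in M$ with $f(x)\le\ell+\varepsilon/4$ in a run for which
$$f^*+\varepsilon/4\le\ell\le f^*+\varepsilon/2 .$$
From now on we consider only this run.

Let $\Omega=M+B_{\mu/2}(0)$ and $\alpha=\min\{\varepsilon,\mu\}/16$. Define
$$\varphi_0(y)=\big(f(\Pi_{M+B_\mu(0)}(y))-\ell\big)_+,\qquad \varphi_\alpha(y)=\mathbb E\,\varphi_0(y+\alpha u),$$
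where $u$ is uniform in $B_1(0)$. Take $\varphi=\varphi_0$ if iv) is assumed, and $\varphi=\varphi_\alpha$ otherwise. The function $\varphi$ is $1$-Lipschitz on $\mathbb R^n$ and takes values in $[0,1+\mu]$. Its values can be estimated in one batch, like those of $f$.

**Proposition 1.1.** *The function $\varphi$ has the following properties.*

1) *For almost all $y\in\Omega$,*
$$(\varphi'(y),y-x^*)\ge\frac{\varphi(y)}{2\kappa}+\frac{\varepsilon}{16}\|\varphi'(y)\|. \tag{1.1}$$

2) *If $x\in M$ and $\|z\|\le\mu/2$, then $f(x)-\ell\le\varphi(x+z)+\varphi(x-z)$.*

3) *For some $K_0\le N^c$, the function $\varphi+\frac{K_0}2\|\cdot\|^2$ is convex on $\Omega$.*

4) *Under iv), there are $r$ subspaces of dimension at most $d$ whose union contains $\varphi'(y)$ for almost all $y\in\Omega$.*

P r o o f. For 1) we follow [5, Corollary 1.1]. Let $y$ be an interior point of $M+B_\mu(0)$ with $f(y)>\ell$ and $\|f'(y)\|\ge1/\kappa$. Put $t=(f(y)-f^*)/2\le\max\{1,\mu\}$. The point $z=x^*+tf'(y)/\|f'(y)\|$ satisfies $f(z)\le f(y)$, so quasiconvexity gives $(f'(y),z-y)\le0$. Since $t\ge\varphi_0(y)/2+\varepsilon/8$, we get
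$$(\varphi_0'(y),y-x^*)\ge t\|\varphi_0'(y)\|\ge\frac{\varphi_0(y)}{2\kappa}+\frac\varepsilon8\|\varphi_0'(y)\|.$$
Where $f\le\ell$, both ends vanish almost everywhere. Averaging over $y+\alpha u$ costs at most $\alpha\,\mathbb E\|\varphi_0'(y+\alpha u)\|$, which gives (1.1) for $\varphi_\alpha$ as well.

Property 2) follows from $f(x)\le\max\{f(x+z'),f(x-z')\}$, with $z'=z$ or $z'=z+\alpha u$. Property 3) holds with $K_0=L_2$ under iv), and with $K_0=n/\alpha$ for $\varphi_\alpha$. Finally, wherever a finite maximum of differentiable functions is differentiable, its gradient is that of an active component. This gives 4). □

Put $C_\nu=2\sqrt\nu+\sqrt\Lambda$ and $\rho_0=\mu/(4\sqrt n+4\sqrt\Lambda)$. If $x\in M$ and $\|U\|\le\rho_0$, Gaussian concentration gives
$$\mathbb P\{x+UW\notin M+B_{\mu/4}(0)\}\le e^{-\Lambda/2}. \tag{1.2}$$

**Lemma 1.1.** *If $\xi$ is a random variable with $\mathbb E\xi^2\le N^c$ and $\|u\|=1$, then*
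$$\mathbb E|\xi\,(u,Z)|\le\sqrt\Lambda\,\mathbb E|\xi|+\mathfrak e,\qquad \|\mathbb E[\xi Z]\|\le\sqrt\Lambda\,\mathbb E|\xi|+\mathfrak e. \tag{1.3}$$
*Let $x\in M$, let $U$ be invertible with $\|U\|\le\rho_0$, and put $G=U^\top\varphi'(x+UW)$. Every fixed matrix $\Gamma$ with $\|\Gamma\|\le N^c$ satisfies*
$$\mathbb E|(W,\Gamma G)|\le C_\nu\,\mathbb E\|\Gamma G\|+\mathfrak e. \tag{1.4}$$

P r o o f. The event $|(u,Z)|>\sqrt\Lambda$ has probability at most $2e^{-\Lambda/2}$. By the Cauchy–Schwarz inequality it contributes $\mathfrak e$, which proves (1.3).

Outside the event in (1.2), the vector $\Gamma G$ lies in one of $r$ fixed subspaces of dimension at most $d$. If iv) is not assumed, take $r=1$ and $d=n$. Except with probability $e^{-\Lambda/2}$, the projections of $W$ onto all these subspaces have norm at most $\sqrt d+\sqrt{2\ln r}+\sqrt\Lambda\le C_\nu$. The exceptional events again contribute $\mathfrak e$. □

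The two sequential bounds carry over to noisy values.

**Proposition 1.2.** *Under i)–iii), there are polynomial schemes of accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ batches and with $O(n\ln(20/\varepsilon))$ batches.*

P r o o f. Use $\varphi=\varphi_\alpha$. If the estimate of $\varphi(x)$ at the current point $x\in M$ is at most $\varepsilon/16$, stop and apply property 2) with $z=0$. Otherwise (1.1) gives $\|\varphi'(x)\|\ge\varepsilon/(40\kappa)$. One batch of finite differences then produces a unit vector $g$ with $(g,x-x^*)\ge\varepsilon/20$.

The step $x\mapsto\Pi_M(x-\varepsilon g/20)$ decreases $\|x-x^*\|^2$ by at least $\varepsilon^2/400$. This gives the first bound. For the second, use the cuts $(g,y-x)\le0$ in the method of centers of gravity. They preserve $x^*+\frac{\varepsilon}{20}(M-x^*)$, and each removes a constant fraction of the volume in the affine hull of $M$ [18]. □

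R e m a r k 1.1. Assumption ii) is used only to obtain (1.1). For convex $f$, the subgradient inequality at $z=x^*+\frac\varepsilon8 f'(y)/\|f'(y)\|$ gives (1.1) with $\kappa=1$. All our upper bounds therefore hold for convex functions with $\kappa=1$, without ii).

## 2 A batch scheme with a shrinking sampling distribution

Put $F(x,U)=\mathbb E\,\varphi(x+UW)$. The scheme has parameters
$$a\ge1/\kappa,\qquad 0\le b\le a,\qquad 0<\rho\le\rho_0 .$$
In all applications $a$, $1/\rho$ and, when $b>0$, $1/b$ are at most $N^c$. The scheme also uses a rule that selects a center $v\in P$ from a convex compact set $P$ and a matrix $U$.

The state consists of a point $x\in M$, an invertible matrix $U$ and a convex compact set $P\subset M$. Initially $x$ is arbitrary, $U=\rho I$ and $P=M$. We make at most $5\kappa a\Lambda$ iterations of the following form.

a) Let $v$ be the center. Consider triples $u=(\tau,e,S)$ with $\tau\in[0,1]$, $e\in\mathbb R^n$, $S=S^\top\preceq0$ and
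$$q(u):=\|e\|^2+\frac ab\|S\|_F^2\le\frac14 .$$
If $b=0$, we require $S=0$ and omit the second term. Put
$$x(u)=x+\tau(v-x)+Ue,\qquad U(u)=U(I+S).$$
With one batch, estimate $F(x(u),U(u))$ for all these triples with error at most $\zeta$. Let $\Delta$ be the estimate at $u=0$. If $\Delta\le\varepsilon/16$, stop and return $x$.

b) Put $\omega=\Delta/(8\kappa)$. Among the triples with $x(u)\in M$, choose one that minimizes
$$J(u)=F(x(u),U(u))+\frac{\omega}{2a}q(u)$$
to within $3\zeta$. Set $x^+=x(u)$ and $U^+=U(u)$.

c) Let $Y=x^++U^+W$. With a second batch, construct a convex function $\widehat\Xi$ that differs on $M$ by at most $\zeta$ from
$$\Xi(y)=\mathbb E\Big[(\varphi'(Y),y-Y)+\frac{\varphi(Y)}{2\kappa}+\frac\varepsilon{16}\|\varphi'(Y)\|\Big]_+ .$$
Set $P^+=\{y\in P:\widehat\Xi(y)\le2\zeta\}$. A run in which $P^+$ is empty is abandoned.

We write $F=F(x,U)$, $F^+=F(x^+,U^+)$ and $t=-\operatorname{tr}S\ge0$. An iteration is a *cutting step* if $q(u)<1/8$ and $F^+\ge\Delta/2$. Otherwise it is a *descent step*.

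Since $\frac12I\preceq I+S\preceq I$, we always have $\|U\|\le\rho_0$. By (1.1) and (1.2), $\Xi(x^*)\le\zeta$, so $x^*$ stays in $P$. On stopping, property 2) and (1.2) give $f(x)-\ell\le3F\le\varepsilon/4$. It remains to implement a) and c), and to prove that the scheme stops.

Lemmas 2.1–2.3 assume that
$$\|U^{-1}\|\le\rho^{-1}+5\kappa a\Lambda\,(256\kappa b/\varepsilon+1). \tag{2.1}$$
The right side is at most $N^c$. Lemma 2.4 verifies (2.1) by induction.

**Lemma 2.1.** *Each of the estimates in a) and c) can be obtained from one polynomial batch, with failure probability at most $\zeta$.*

P r o o f. The function $F(x(u),U(u))$ is $1$-Lipschitz in each of $\tau,e,S$. For a) it is thus enough to treat a net of $\exp(N^{O(1)})$ triples in which $\tau$ takes polynomially many values.

For each such $\tau$, sample points $x+\tau(v-x)+UW$. Weight their values by the density of $e+(I+S)W$ relative to that of $W$. Let $s_i\in[\frac12,1]$ be the eigenvalues of $I+S$, and let $e^{(i)}$ be the coordinates of $e$ in its eigenbasis. The second moment of the weight is
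$$\prod_i\frac{\exp\big((e^{(i)})^2/(2-s_i^2)\big)}{\sqrt{1-(1-s_i^2)^2}}\le\exp\big(\|e\|^2+4\|S\|_F^2\big)\le3 .$$
The median of polynomially many group means therefore has the required accuracy simultaneously on the net. Small errors in the values do not affect this, since the weights have mean $1$.

For c), replace the expectation by an average over independent copies of $Y$, and replace $\varphi'(Y)$ by central differences with step $h\le\mu/4$. The resulting function of $y$ is convex. With exact values and gradients, Hoeffding's inequality for sub-Gaussian variables and a net of $M$ give the required uniform accuracy.

We bound the error of the differences as in [19]. Let $e_i$ be a coordinate vector. By property 3), at a point of differentiability $Y\in M+B_{\mu/4}(0)$ the error in coordinate $i$ is at most
$$\frac{\varphi(Y+he_i)+\varphi(Y-he_i)-2\varphi(Y)}{2h}+\frac{K_0h}2 .$$
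This expression is at least $-1$ everywhere. The Hessian of $F(\cdot,U^+)$ has norm at most $\|(U^+)^{-1}\|$. Hence the mean error is at most
$$h\big(\|(U^+)^{-1}\|+K_0\big)+3e^{-\Lambda/2}.$$
Take $h=\zeta^3$, estimate the values to within $\zeta^6$, and apply Markov's inequality. □

The total failure probability is below $\delta$. From now on all estimates are assumed correct.

To analyze one iteration we use the coordinates $z=(U^+)^{-1}(y-x^+)$. We keep the names $M,P,P^+,v$ for the images of these objects, which have norm at most $N^c$. Put
$$G=(U^+)^\top\varphi'(Y),\qquad g=\mathbb EG,\qquad H=\mathbb E[GW^\top],$$
$$m(z)=\mathbb E(G,W-z)=\operatorname{tr}H-(g,z).$$
Integration by parts gives $g=\mathbb E[\varphi(Y)W]$ and $H=\mathbb E[\varphi(Y)(WW^\top-I)]$. In particular $H$ is symmetric, and $g,H$ are $N^c$-Lipschitz functions of $u$. Since $\Xi\le3\zeta$ on $P^+$, every $z\in P^+$ satisfies
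$$m(z)\ge\frac{F^+}{2\kappa}+\frac\varepsilon{16}\mathbb E\|\varphi'(Y)\|-3\zeta,\qquad \mathbb E|(G,W-z)|\le m(z)+6\zeta. \tag{2.2}$$

**Lemma 2.2.** *There is $\theta\in(0,1]$, equal to $1$ at a cutting step, such that*
$$-\theta\,(g,z)\le\frac{\omega}{2a}\|z-v\|+\mathfrak e\qquad\forall z\in M. \tag{2.3}$$
*If $b>0$ and $\lambda=\theta b/\omega$, there is also a matrix $Q$ with*
$$S=-\lambda HQ+\mathfrak e,\qquad \|Q\|\le2,\qquad \lambda\operatorname{tr}H\le t+\mathfrak e. \tag{2.4}$$

P r o o f. Let $u^+$ be the chosen triple. A minimizer $u$ of $J(\cdot)+\|\cdot-u^+\|^2$ over the admissible triples lies within $\sqrt{3\zeta}$ of $u^+$. It satisfies the first-order optimality conditions for $J$ with residual $\mathfrak e$. For fixed $\theta$ and $Q$, all terms of (2.3) and (2.4) are $N^c$-Lipschitz in the triple. It is therefore enough to prove these relations at $u$.

The normal cones of the constraints may be added. Indeed, $q(0)=0$, and varying $e$ moves $x(u)$ over a neighborhood of $x\in M$. The multiplier of $q\le1/4$ changes the coefficient $\omega/(2a)$ into $\omega/(2\theta a)$ for some $\theta\in(0,1]$. At a cutting step this constraint is inactive, so $\theta=1$.

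In this paragraph we use the original coordinates. There is a vector $\bar g$, the sum of $F'_x$ and an outer normal to $M$ at $x(u)$, such that
$$U^\top\bar g=-\frac{\omega}{\theta a}e+\mathfrak e,\qquad -(1-\tau)(\bar g,v-x)\le\mathfrak e .$$
For $y\in M$ we have $x(u)-y=(v-y)-(1-\tau)(v-x)+Ue$. Since $(\bar g,Ue)\le\mathfrak e$ and $\|e\|\le\frac12$,
$$(F'_x,x(u)-y)\le(\bar g,x(u)-y)\le\frac{\omega}{2\theta a}\|U^{-1}(v-y)\|+\mathfrak e .$$
This gives (2.3), because $U^{-1}=(I+S)U(u)^{-1}$ and $\|I+S\|\le1$.

The gradient of $F$ in $S$ is $\mathcal L(H)$, where
$$\mathcal L(H)=\tfrac12\big((I+S)^{-1}H+H(I+S)^{-1}\big).$$
Thus $\mathcal L(H)+S/\lambda+V=\mathfrak e$ for some $V\succeq0$ with $VS=0$. The inverse of $\mathcal L$ does not increase the Frobenius norm, and $V$ commutes with $S$. Hence
$$H=-S(I+S)/\lambda-V+\mathfrak e .$$
Taking traces gives the last inequality in (2.4). The first two relations hold with $Q=\Pi(I+S)^{-1}$, where $\Pi$ is the orthogonal projector onto the range of $S$. □

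**Lemma 2.3.** *Let $b>0$, and let $X$ be a random point of $P^+$ independent of $W$. Put*
$$\bar X=\mathbb EX,\qquad \widetilde X=X-\bar X,\qquad \beta=\|\bar X-v\|,\qquad p=t+\frac{b\beta}{2a}.$$
*Then*
$$\lambda\,\mathbb E|(G,\widetilde X)|\le2p+\mathfrak e, \tag{2.5}$$
*and $p\ge b$ at a cutting step.*

P r o o f. We have $\bar X\in P^+$, and Lemma 2.2 gives $\lambda m(\bar X)\le p+\mathfrak e$. Write $(G,\widetilde X)=(G,W-\bar X)-(G,W-X)$. Since $m$ is affine, (2.2) gives $\mathbb E|(G,\widetilde X)|\le2m(\bar X)+12\zeta$. This proves (2.5).

At a cutting step, $\lambda=b/\omega$ and $m(\bar X)\ge2\omega-3\zeta$. Thus $p\ge2b-\mathfrak e\ge b$. □

**Lemma 2.4.** *Inequality (2.1) holds throughout the run. The sum of the numbers $t$ over all iterations is at most $n\Lambda$. There are at most $\kappa a\Lambda$ descent steps.*

P r o o f. The first two statements are immediate if $b=0$. Otherwise, the transpose of (2.4) gives
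$$(U^+)^{-1}-U^{-1}=-S(U^+)^{-1}=\lambda Q^\top\mathbb E[W\varphi'(Y)^\top]+\mathfrak e .$$
The norm of this matrix is at most $2\lambda+1\le256\kappa b/\varepsilon+1$, so (2.1) follows by induction. Since $t\le-\ln\det(I+S)$, the sum of the $t$ is at most $n\ln(\rho\|U^{-1}\|)\le n\Lambda$, where $U$ is the last matrix.

Comparison with $u=0$ gives $F^++\frac\omega{2a}q\le F+3\zeta$. As long as the scheme has not stopped, $F\ge\varepsilon/20$. Every step therefore multiplies $F$ by at most $1+\mathfrak e$, and a descent step multiplies it by at most $1-1/(200\kappa a)$. Initially $F\le1+\mu$, and the last statement follows. □

## 3 Convergence rate for general quasiconvex functions

In this section the center $v$ is chosen so that $U^{-1}v$ is the center of the smallest ball containing $U^{-1}P$. Let $R$ be the radius of this ball, and let $R^+$ be the radius at the next iteration. Initially $R\le1/\rho$.

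The center of a smallest enclosing ball is a convex combination of its contact points. In the coordinates of Section 2, there is thus a random point $X\in P^+$ with $\|\widetilde X\|=R^+$. With $\beta=\|\bar X-v\|$ we obtain
$$R^2\ge\mathbb E\|(I+S)(X-v)\|^2\ge(R^+)^2+2\,\mathbb E(S\widetilde X,\widetilde X)+\beta^2/4. \tag{3.1}$$
If $S=0$, the last term can be replaced by $\beta^2$.

**Theorem 3.1.** *Under i)–iii), there is a polynomial scheme of accuracy $\varepsilon$ with*
$$\widetilde O\Big(\kappa^{2/3}\big(\sqrt\nu/\varepsilon+\sqrt n/\mu\big)^{2/3}\Big)$$
*batches. Here $\nu=n$ in general, and $\nu=d+\ln r$ under iv).*

P r o o f. Take
$$b=0,\qquad \rho=\min\Big\{\rho_0,\frac{\varepsilon}{16C_\nu}\Big\},\qquad a=(\kappa\Lambda\rho^2)^{-1/3}.$$
Then $U=\rho I$ at all iterations. By (1.4),
$$\operatorname{tr}H=\mathbb E(G,W)\le\frac\varepsilon{16}\mathbb E\|\varphi'(Y)\|+\mathfrak e .$$
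At a cutting step, (2.2) now gives $-(g,\bar X)\ge2\omega-\mathfrak e$, and (2.3) gives $\beta\ge a$.

By (3.1), $R^2$ never increases, and it decreases by at least $a^2$ at each cutting step. There are thus at most $(\rho a)^{-2}=\kappa a\Lambda$ cutting steps. By Lemma 2.4, the scheme stops after at most $2\kappa a\Lambda=2(\kappa\Lambda/\rho)^{2/3}$ complete iterations. □

Allowing the sampling distribution to shrink removes the power of $1/\varepsilon$.

**Theorem 3.2.** *Under i)–iii), there is a polynomial scheme of accuracy $\varepsilon$ with*
$$\widetilde O\Big(\kappa^{2/3}\big(n+\sqrt n/\mu\big)^{2/3}\Big)$$
*batches.*

P r o o f. Take $\rho=\rho_0$ and
$$\bar R=200\Lambda^{3/2}n+\frac4\rho,\qquad K_1=8\sqrt\Lambda\,\bar R,\qquad a=\Big(\frac{\bar R^2}{\kappa\Lambda}\Big)^{1/3},\qquad b=\frac{a^2}{8K_1}.$$
We show by induction that $R\le\bar R/2$. If this holds before an iteration, then $R^+\le2R\le\bar R$.

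By (1.3), every $y$ with $\|y\|\le N^c$ satisfies $\|H^\top y\|\le\sqrt\Lambda\,\mathbb E|(G,y)|+\mathfrak e$. Together with (2.4) and (2.5), this gives
$$2|\mathbb E(S\widetilde X,\widetilde X)|\le4\lambda R^+\,\mathbb E\|H^\top\widetilde X\|+\mathfrak e\le K_1p+\mathfrak e .$$
Moreover,
$$\frac{\beta^2}4\ge\frac{a\beta}8-\frac{a^2}{64}=2K_1(p-t)-\frac{a^2}{64}.$$
Substituting into (3.1), we obtain
$$(R^+)^2\le R^2+2K_1t-K_1p+\frac{a^2}{32}.$$

At a cutting step $K_1p\ge a^2/8$. Let $k$ be the number of cutting steps so far. Summing and using Lemma 2.4, we get
$$(R^+)^2+\frac{3a^2}{32}k\le\rho^{-2}+2K_1n\Lambda+\frac{\kappa a^3\Lambda}{32}\le\Big(\frac1{16}+\frac2{25}+\frac1{32}\Big)\bar R^2<\frac{\bar R^2}4 .$$
This completes the induction and gives $k\le3\kappa a\Lambda$. The scheme therefore stops after at most $4\kappa a\Lambda=4(\kappa\Lambda\bar R)^{2/3}$ complete iterations. □

R e m a r k 3.1. In [5, Theorem 2.1] the components have $L_2$-Lipschitz gradients of norm at least $\gamma$ on $M$. Then ii) holds with $\kappa=2L/\gamma$ and $\mu=\min\{1,\gamma/(2L_2D)\}$. For fixed $L,L_2,\gamma,D$, Theorem 3.2 solves that problem in $\widetilde O(n^{2/3})$ batches, without using the active index.

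## 4 The case of a maximum of functions of few linear forms

We now replace the radius by the Gaussian width, and the center of the ball by the Steiner point:
$$w=\mathbb E\max_{y\in P}(Z,U^{-1}y),\qquad v=\mathbb E\Big[\operatorname*{arg\,max}_{y\in P}(Z,U^{-1}y)\Big]\in P .$$
The maximizer is almost surely unique. Integration by parts gives
$$U^{-1}v=\mathbb E\Big[Z\max_{y\in P}(Z,U^{-1}y)\Big]. \tag{4.1}$$

**Lemma 4.1.** *Let $K_2=4C_\nu\Lambda$ and $b=a/(4K_2\sqrt\Lambda)$. In the coordinates of Section 2, let $X=X(Z)$ maximize $(Z,z)$ over $P^+$, and define $p$ as in Lemma 2.3. The width at the next iteration satisfies*
$$w^+\le w+4K_2t-2K_2p+\mathfrak e. \tag{4.2}$$

P r o o f. We first bound the effect of the change of metric. Let $\chi=1$, or $\chi=(u,Z)$ with $\|u\|=1$. Put $\Gamma=\mathbb E[\chi Z\widetilde X^\top]$. By (2.4) and $H=\mathbb E[GW^\top]$,
$$\mathbb E[\chi\,(SZ,\widetilde X)]=-\lambda\,\mathbb E[\chi\,(G,\widetilde X)(W,QZ)]+\mathfrak e=-\lambda\,\mathbb E(W,Q\Gamma G)+\mathfrak e .$$
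For fixed $G$, two applications of (1.3) give $\|\Gamma G\|\le\Lambda\,\mathbb E_Z|(G,\widetilde X)|+\mathfrak e$. The matrix $Q\Gamma$ does not depend on $W$, so (1.4) applies. With (2.5) we obtain
$$\big|\mathbb E[\chi\,(SZ,\widetilde X)]\big|\le2C_\nu\Lambda\,\lambda\,\mathbb E|(G,\widetilde X)|+\mathfrak e\le K_2p+\mathfrak e. \tag{4.3}$$

Now put
$$\eta(Z)=\max_{z\in P}(Z,(I+S)z)-(Z,(I+S)X).$$
This function is nonnegative, because $X\in P^+\subset P$. Its first term is the support function of $P$ in the old metric. The definition of the width and (4.1), used for both iterations, give
$$\mathbb E\eta=w-w^+-\mathbb E(SZ,\widetilde X),$$
$$\mathbb E[Z\eta]=(I+S)(v-\bar X)-\mathbb E[Z\,(SZ,\widetilde X)].$$
From the second identity, (1.3) and (4.3), we get
$$\beta/2\le\sqrt\Lambda\,\mathbb E\eta+K_2p+\mathfrak e .$$
The first identity and (4.3) then give
$$w^+\le w-\frac{\beta}{2\sqrt\Lambda}+2K_2p+\mathfrak e .$$
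By the choice of $b$, we have $\beta/(2\sqrt\Lambda)=4K_2(p-t)$. This proves (4.2). □

**Theorem 4.1.** *Under i)–iii), there is a polynomial scheme of accuracy $\varepsilon$ with*
$$\widetilde O\Big(\sqrt{\kappa n\,(\sqrt\nu+1/\mu)}\Big)$$
*batches. In particular, $\widetilde O(\sqrt{\kappa n})$ batches suffice if $\mu\ge1$ and iv) holds with $d=O(1)$ and $r=n^{O(1)}$.*

P r o o f. Take $\rho=\rho_0$ and
$$V_0=2\sqrt\Lambda\,\big(\sqrt n/\rho+4K_2n\Lambda+1\big),\qquad a=\sqrt{V_0/(\kappa\Lambda)},$$
with $b$ as in Lemma 4.1. The width is initially at most $\sqrt n/\rho$, and it is always nonnegative. At a cutting step, $2K_2p\ge2K_2b=a/(2\sqrt\Lambda)$.

Summing (4.2) and using Lemma 2.4, we find that there are at most $V_0/a=\kappa a\Lambda$ cutting steps. The scheme therefore stops after at most $2\sqrt{\kappa\Lambda V_0}$ complete iterations. Finally, $V_0=\widetilde O(n\sqrt\nu+n/\mu)$. □

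## 5 A lower bound and the optimal number of iterations

The following construction is a chain of the type used in [7], protected by a wall as in [9]. Here the wall is polyhedral and the hidden directions are coordinates. Each link is steep only where the method is unlikely to observe it.

**Theorem 5.1.** *Let $\kappa\ge2$. Consider a randomized batch scheme with at most $T$ batches and at most $m_0$ points in total, the output included. Put $s=\lceil\log_2(4m_0)\rceil$, and suppose that*
$$500\,sT(1+T/\kappa)\le n. \tag{5.1}$$
*There are a Euclidean ball $M$ and a function $f$ satisfying i), ii), iv), with $\mu=\infty$, $d=1$, $r\le6n$ and $L_2\le n^2L/D$, such that with probability at least $3/4$*
$$f(\hat x)-f^*\ge\frac{LD}{2300\,(1+T/\kappa)\sqrt{sT}}. \tag{5.2}$$
*This holds even if each query returns the exact value and the formulas of all active components.*

P r o o f. *Construction.* Put
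$$\kappa'=\kappa/\sqrt2,\qquad K=34T+\kappa',\qquad A=K/\kappa',\qquad k=\lceil8As\rceil .$$
Then $1\le A\le49(1+T/\kappa)$, and (5.1) gives $Tk\le n-1$. Single out one coordinate $x_0$ and disjoint blocks $I_1,\dots,I_T$ of $k$ other coordinates each. Let $J_i$ consist of $s$ independent uniform draws from $I_i$, independently for different $i$.

Let $\mathcal U$ be the family of the linear forms $-x_j$, for $j\in\bigcup_iI_i$, and $k^{-1}\sum_{j\in I_i}x_j$, for $i\le T$. Their maximum $\bar u(x)$ is nonnegative.

Let $\psi$ be continuously differentiable, with $\psi(y)=y$ for $y\ge-6$, with $\psi'=\kappa'$ on $(-\infty,-7]$, and with $\psi'$ affine on $[-7,-6]$. Then $1\le\psi'\le\kappa'$ and $\psi(y)\le y$. Define $f$ as the maximum of the *wall components*
$$\pm Ax_0+K(u(x)-2)+2,\qquad u\in\mathcal U,$$
and the *components of block $i$*, for $1\le i\le T$,
$$\psi(\pm Ax_0-x_j)-9i,\qquad j\in J_i .$$

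There are at most $6n$ components, and each is a monotone function of one linear form. Their gradients have norms between $A$ and $L:=\sqrt2K=\kappa A$. Let $M$ be the ball of radius $8A\sqrt{sT}$ centered at the origin, so that $D=16A\sqrt{sT}$. We may take $L_2=\kappa'(A^2+1)$. This is at most $n^2L/D$, because $8AsT\le n$.

*The optimal value.* Set $x_j=8A$ for $j\in\bigcup_iJ_i$, and set all other coordinates to zero. This point belongs to $M$, and $\bar u(x)\le8As/k\le1$. The wall components are at most $2-K$. The other components are at most $\psi(-8A)\le-\kappa'A=-K$. Hence $f^*\le2-K$.

*What a query reveals.* Call $x$ *$i$-good* if $x_j\le3\bar u(x)$ for some $j\in J_i$. The numbers $x_j+\bar u(x)$, $j\in I_i$, are nonnegative and have mean at most $2\bar u(x)$. At least half of the indices in $I_i$ therefore satisfy $x_j\le3\bar u(x)$. So a point chosen independently of $J_i$ is $i$-good with probability at least $1-2^{-s}$.

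Let $x$ be $i$-good.

- If $\bar u(x)>2$, some wall component is at least $A|x_0|+\bar u(x)$. This exceeds every block component.
- If $\bar u(x)\le2$, some component of block $i$ is at least $A|x_0|-6-9i$. All components of later blocks are at most $A|x_0|-7-9i$.

In both cases no block after $i$ is active, and $f(x)\ge-6-9i$.

*Conclusion.* Consider an auxiliary run in which batch $i$ is answered using only the wall and blocks $1,\dots,i$. We may regard the output as batch $T$. In this run the points of batch $i$ are independent of $J_i$. With probability at least $1-m_02^{-s}\ge3/4$, all points of batch $i$ are $i$-good, for every $i$.

On this event the auxiliary and true runs coincide, and
$$f(\hat x)-f^*\ge K-9T-8\ge\frac K2=\frac{LD}{32\sqrt2\,A\sqrt{sT}}.$$
This implies (5.2). By averaging, some fixed choice of $J_1,\dots,J_T$ gives the same probability bound. □

**Corollary 5.1.** *Fix a constant $C\ge3$, and let $\kappa\ge2$. Consider the problems (0.1) that satisfy i)–iv) with $\mu=\infty$, $d\le C$, $r\le n^C$ and $L_2D/L\le n^C$. For every sufficiently large fixed $C'$, the least number of batches of size at most $N^{C'}$ that guarantees accuracy $\varepsilon$ is*
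$$\min\{\varepsilon^{-2},\ (\kappa/\varepsilon)^{2/3},\ \sqrt{\kappa n},\ n\},$$
*up to a factor polynomial in $\ln N$.*

P r o o f. Here $\nu=O(\ln N)$. The four upper bounds follow from Proposition 1.2, Theorem 3.1 and Theorem 4.1.

Conversely, for $T\le n$ the number $s$ in Theorem 5.1 is $O(\ln N)$. Suppose that $T$ is at most a sufficiently small constant times the minimum (0.2), divided by $s$. Then (5.1) holds, and the right side of (5.2) exceeds $\varepsilon LD$. So no scheme with $T$ batches has accuracy $\varepsilon$. □
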